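# The Price of Rounding an Approximate Symmetry to a Group in Covariance Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much of an approximate shift symmetry can be recovered by shrinking a sample covariance toward its average over a permutation group. The setting is $N$ Gaussian observations in dimension $M$, a well-conditioned covariance, and squared Frobenius loss. Let $V$ be the risk of the sample covariance, $D$ the squared distance from the covariance to the scalar matrices, and $R_k=VD/(kV+D)$. Oracle Ledoit–Wolf shrinkage has risk $R_1$.

Suppose that averaging over $L$ consecutive powers of one permutation, all of whose cycles have length at least $L$, has risk $o(R_1)$. Then shrinkage toward some cyclic group asymptotically attains $R_3$, and shrinkage toward some mixture of cyclic groups attains $R_9$. Both constants are sharp. For a stationary multichannel series with $\log^2M\ll N\ll M^2/\log M$, no permutation groups and convex weights do better, even if they are chosen with knowledge of the data and the covariance.

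Two further examples are constructed. In the first, with $N=M$, deleting one variable from a circulant covariance raises the best group-shrinkage risk from $O(1)$ to order $M$, while an explicit average over permutations retains risk $O(1)$. In the second, a stationary field on an $r$-dimensional grid with $M^\varepsilon\le N\le M^{1-\varepsilon}$, all permutation groups together remove at most a fraction $8e^{-c\varepsilon r}+o(1)$ of the Ledoit–Wolf risk, while averaging over short shifts removes almost all of it.

## 1 Introduction

When there are too few observations to estimate a covariance matrix entry by entry, the sample covariance $\hat R$ is usually shrunk toward a simpler target. Ledoit and Wolf (2004) use a multiple of the identity. Shah and Chandrasekaran (2012) replace $\hat R$ by its Reynolds projection $P_G\hat R$, the average of $\hat R$ over a known permutation group $G$. Thornton (2026) combines the two in the estimator

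$$(1-\alpha)\hat R+\alpha P_G\hat R,\qquad 0\le\alpha\le1,\tag{1}$$

with $G$ selected from a candidate library by cross-validation. The weight $\alpha$ is there to accommodate symmetry that holds only approximately.

The oracle inequality in that work compares the selected group with the best one in the library. Its Section 5 identifies an incomplete library as a remaining source of bias. The present work asks how far the method can go when the library contains every subgroup of $S_M$ and selection is perfect. A bias remains, because the permutations that nearly preserve a covariance need not be close to any group. Three results quantify this bias.

First, for an approximate symmetry generated by one long shift, the worst case is found exactly (Theorems 3.2 and 4.1). A cyclic group of negligible variance always captures two thirds of the non-scalar energy of the covariance, and in general no such group captures more. In the few-shot limit $D/V\to0$, the guaranteed improvement over Ledoit–Wolf shrinkage is a factor of three. Convex shrinkage toward many targets, in the sense of Bartz, Höhne and Müller (2014), raises it to nine.

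Second, one missing variable can cost a factor of order $M$ (Theorem 4.2). The loss is due to the insistence on groups: an average over $M+1$ explicit permutations avoids it.

Third, the guarantee of the first result does not extend to shifts in many directions (Theorem 4.4). There the best improvement over Ledoit–Wolf shrinkage can be a factor arbitrarily close to one.

The lower bounds hold simultaneously for all groups and weights, on an event of probability tending to one. They therefore cover cross-validation, Bayesian group selection as in Chojecki, Morgen and Kołodziejek (2025), and posterior averaging of the projections. They are bounds for these classes of estimators, and are not minimax bounds over all estimators.

Earlier statistical work starts from a given group or list of groups. Chen, Dobriban and Lee (2020) study the bias and variance of augmentation under approximate invariance. Tahmasebi, Weber and Jegelka (2026) show that a small random subset of a known group can replace the whole group. Nembé (2026) selects among nested rotation groups for functional covariances. The bounds here range over every permutation group on the variables.

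The closest mathematical precedent is Theorem 1.1 of Becker and Chapman (2023). They show that bypassing one point of a transitive action gives an approximate action that is far from every exact action of the same group on the remaining points. Theorem 4.2 uses their construction. The new step is Lemma 3.5, which rules out all other groups as well and has a sharp constant. For one long cycle, the fraction two thirds can be computed from the circulant approximation of Chan (1988). Other borrowed ideas are credited where they are used.

Section 2 sets up the estimator classes. Section 3 proves the attainability theorem and develops the tools for the lower bounds. Section 4 treats the three examples. Section 5 discusses their scope, and Section 6 concludes.

## 2 Background

### 2.1 Notation and estimator classes

Let $x_1,\dots,x_N$ be independent $\mathcal N(0,\Sigma)$ vectors indexed by a set $\Omega$ of size $M$, and let $\hat R=N^{-1}\sum_k x_kx_k^\top$. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put

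$$E=\hat R-\Sigma,\qquad A=\Sigma-\frac{\operatorname{tr}\Sigma}{M}I,\qquad D=\|A\|^2,\qquad V=\mathbb E\|E\|^2=\frac{(\operatorname{tr}\Sigma)^2+\|\Sigma\|^2}{N},$$

and

$$R_k=\min_{0\le\alpha\le1}\Big\{(1-\alpha)^2V+\alpha^2\frac Dk\Big\}=\frac{VD}{kV+D}.\tag{2}$$

Then $R_1$ is the oracle risk of Ledoit and Wolf (2004, Theorem 2.1). Also $R_1/9\le R_9\le R_3\le R_1\le\min(D,V)$.

For a permutation $\pi$ of $\Omega$, let $(U_\pi B)_{ij}=B_{\pi i,\pi j}$. The Reynolds projection $P_G=|G|^{-1}\sum_{g\in G}U_g$ is an orthogonal projection. Define

$$\mathcal T_1=\{(1-\alpha)\mathrm{Id}+\alpha P_G:\ G\le S_M,\ 0\le\alpha\le1\},\qquad \mathcal T_\infty=\operatorname{conv}\{P_G:\ G\le S_M\}.$$

The class $\mathcal T_1$ is (1) with the complete library. It lies in the multi-target class $\mathcal T_\infty$, because the trivial group gives $\mathrm{Id}$. The loss of an operator $T$ is $\mathcal L(T)=\|T\hat R-\Sigma\|^2$.

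In probabilities involving a group $G$, the element $g\in G$ and the indices $i,j\in\Omega$ are independent and uniform. Write $\operatorname{fix}(g)$ for the fraction of points fixed by $g$, and $O(i,j)$ for the orbit of the ordered pair $(i,j)$. Set

$$x_G=\Pr[gi=i,\ gj=j]=\mathbb E\operatorname{fix}(g)^2=\mathbb E\,|O(i,j)|^{-1}.$$

Limits are taken as $M\to\infty$, and $a\ll b$ means $a/b\to0$. The letters $c,C$ denote positive constants.

### 2.2 Augmentation

An *augmentation* is an operator $W=\mathbb E U_\pi$, where $\pi$ is a random permutation independent of the data. Its law need not be uniform on a group. Since $WI=I$,

$$\mathbb E\mathcal L(W)=\|WA-A\|^2+\mathbb E\|WE\|^2.\tag{3}$$

The operators $U_\pi$ permute the standard orthonormal basis of the symmetric matrices, which is indexed by unordered pairs $\{i,j\}$ with $i=j$ allowed. The squared Hilbert–Schmidt norm of $W$ on that space is therefore

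$$d(W)=\sum_{\{i,j\}}\Pr\big[\pi\{i,j\}=\pi'\{i,j\}\big],$$

where $\pi'$ is an independent copy of $\pi$. In particular, $d(P_G)$ is the commutant dimension $d_G$ of Thornton (2026).

For symmetric $B$ one has $\operatorname{Var}\langle B,E\rangle=2\operatorname{tr}(B\Sigma B\Sigma)/N$. Hence, if the eigenvalues of $\Sigma$ lie in $[\lambda,\Lambda]$,

$$2\lambda^2d(W)/N\le\mathbb E\|WE\|^2\le2\Lambda^2d(W)/N.\tag{4}$$

A *shift window* is an augmentation $W=L^{-1}\sum_{k=0}^{L-1}U_\pi^k$, where every cycle of $\pi$ has length at least $L$. Every unordered pair then has a $\pi$-orbit of length at least $L/2$, so

$$M^2/(2L)\le d(W)\le2M^2/L.\tag{5}$$

### 2.3 Results used without proof

The constants in the following statements are absolute.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). Let $\xi$ have independent standard Gaussian entries or independent uniform signs. For a square matrix $B$, with probability at least $1-2e^{-t}$,
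$$|\xi^\top B\xi-\operatorname{tr}B|\le C(\sqrt t\,\|B\|+t\|B\|_{\rm op}).$$

**Gaussian matrices** (Vershynin, 2018, Theorem 4.4.5). An $m\times m'$ matrix with independent centered Gaussian entries of variance at most one has operator norm at most $C(\sqrt m+\sqrt{m'}+t)$, with probability at least $1-2e^{-t^2}$.

**Gaussian moment inequality** (Pisier, 1986). For a locally Lipschitz function $f$ of a standard Gaussian vector and $q\ge2$,
$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L^q}.$$

**Sets of large additive energy.** For finite $X\subset\mathbb Z^r$, let $\mathcal E(X)$ count the solutions of $x_1+x_2=x_3+x_4$ in $X$. If $\mathcal E(X)\ge\beta|X|^3$, the Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Section 2.5) gives $X'\subset X$ with $|X'|\ge(\beta/2)^C|X|$ and $|X'+X'|\le(2/\beta)^C|X'|$. By Gowers, Green, Manners and Tao (2025, Theorem 1.3), a subset of $\mathbb Z^r$ with doubling at most $K$ has a fraction at least $K^{-C}$ of its points in an affine subspace of dimension at most $C\log K$. Consequently, at least $(\beta/2)^C|X|$ points of $X$ lie in an affine subspace of dimension at most $C\log(2/\beta)$. This is needed only for Theorem 4.4.

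## 3 Theory

### 3.1 Rounding a shift to a cyclic group

The construction is a randomized Rokhlin tower: cut the cycles of $\pi$ into blocks and close each block into a cycle. Two distant variables then fall out of step one third of the time. Randomizing the block length ensures that the resulting errors do not, on average, anticorrelate with the signal.

**Lemma 3.1 (Rounding).** *For $0<\eta\le1/20$ there are constants $L_\eta,C_\eta$ with the following property. Let $W$ be a shift window of length $L\ge L_\eta$, and suppose $\|WA-A\|\le\eta\|A\|$. Then there is a random cyclic group $G\le S_M$, always satisfying $d_G\le C_\eta M^2/L$, such that*

$$\|A-\mathbb EP_GA\|\le\big(\tfrac13+C\sqrt\eta\big)\|A\|.$$

*The constant $C$ is absolute.*

*Proof.* Normalize $\|A\|=1$. For $|k|\le\eta L$,

$$\|U_\pi^kA-A\|\le2\|WA-A\|+\|U_\pi^kWA-WA\|\le2\eta+2|k|/L\le4\eta.\tag{6}$$

*Choice of scale.* Let $\operatorname{dist}(i,j)=\min\{|t|:j=\pi^ti\}$, which is infinite for points in different cycles. Put $K_m=\lfloor\eta^{4m}L\rfloor$ for $1\le m\le\lceil1/\eta\rceil$, and choose $L_\eta$ so that every $K_m\ge\eta^{-2}$. The intervals $(\eta^2K_m,\,6K_m/\eta]$ are disjoint. So for one of these values, denoted $K_*$,

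$$A=A_{\rm near}+A_{\rm mid}+A_{\rm far},\qquad\|A_{\rm mid}\|^2\le\eta,$$

where the three terms retain the entries whose distance is below, inside and above the corresponding interval.

*The group.* Fix an integer $K\in[\eta K_*,K_*]$, and let $\ell=\lceil K_*/\eta\rceil\le L$. Cut each cycle of $\pi$ into arcs with lengths in $[\ell,2\ell)$, and rotate the cuts by a uniform random amount. A given link $(i,\pi i)$ is cut with probability at most $1/\ell$.

Along each arc, assign labels $u_i\in\{0,\dots,K-1\}$ that increase by one modulo $K$, starting from an independent uniform value. Subdivide the arc before each label $0$, and attach any incomplete end piece to its neighbor. The resulting blocks have lengths in $[K,2K)$. Let $\sigma$ rotate every block by one step, and put $G=\langle\sigma\rangle$. Every unordered pair has an orbit of length at least $K/2$, so $d_G\le2M^2/K\le C_\eta M^2/L$.

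*The projection.* Let $k$ be uniform on $\{0,\dots,K-1\}$ and set $e_i=\mathbf 1\{u_i+k\ge K\}$. For all $i,j$ define

$$\tilde A_{ij}=\mathbb E_k\,A\big(i,\pi^{K(e_i-e_j)}j\big).$$

Call a point *inner* if it is at least $2K$ steps from both ends of its arc. An inner point $i$ lies in a block of length $K$, and $\sigma^ki=\pi^{k-Ke_i}i$. So for inner $i,j$,

$$(P_GA-\tilde A)_{ij}=\mathbb E_k\,(U_\pi^{k-Ke_i}A-A)\big(i,\pi^{K(e_i-e_j)}j\big).$$

For each $k$, split the pairs according to the four values of $(e_i,e_j)$ and apply (6). This bounds the norm of $P_GA-\tilde A$ on inner pairs by $16\eta$.

Let $J$ be the set of pairs having a coordinate in the block of a non-inner point. It is $G$-invariant, so $\|\mathbf 1_JP_GA\|\le\|\mathbf 1_JA\|$. Such a coordinate is within $4K$ steps of a cut, so a given pair belongs to $J$ with probability at most $C\eta$. Also

$$\tilde A_{ij}^2\le A_{ij}^2+A(i,\pi^Kj)^2+A(i,\pi^{-K}j)^2.$$

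Both $P_GA$ and $\tilde A$ therefore have expected squared norm at most $C\eta$ on $J$. Hence $\|\mathbb EP_GA-\mathbb E\tilde A\|\le C\sqrt\eta$.

*Its expectation.* The variables $e_i,e_j$ have the same law, so

$$Q_{ij}:=\Pr[e_i=1,e_j=0]=\Pr[e_i=0,e_j=1].$$

With $\circ$ denoting the entrywise product,

$$\mathbb E\tilde A=A+Q\circ\Delta_KA,\qquad(\Delta_KB)_{ij}=B(i,\pi^Kj)+B(i,\pi^{-K}j)-2B_{ij}.$$

The operator $\Delta_K$ has norm at most $4$.

On the support of $\Delta_KA_{\rm far}$, the distance between $i$ and $j$ exceeds $2\ell$. The two points lie in different arcs and have independent labels, so

$$Q_{ij}=\mathbb E_k\,\frac kK\Big(1-\frac kK\Big)=\frac16\big(1-K^{-2}\big).$$

On the support of $\Delta_KA_{\rm near}$, we have $j=\pi^{s+t}i$ with $|s|\le\eta K$ and $t\in\{0,\pm K\}$. With probability at least $1-2\eta$ none of the links between them is cut, and then $u_j\equiv u_i+s\pmod K$. In that case $e_i\ne e_j$ has probability at most $2|s|/K$. Thus $Q_{ij}\le4\eta$ there.

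Since $K\ge1/\eta$ and $\|A_{\rm mid}\|\le\sqrt\eta$, these estimates give

$$\big\|\mathbb EP_GA-A-\tfrac16\Delta_KA_{\rm far}\big\|\le C\sqrt\eta.\tag{7}$$

*Random block length.* Take $K=|m-m'|$, with $m,m'$ independent and uniform on $\{1,\dots,K_*\}$, conditioned on $K\ge\eta K_*$. The conditioning event has probability at least $1-3\eta$.

Without the conditioning, $\mathbb E\Delta_K=-2(\mathrm{Id}-FF^*)$, where $F$ is the average of the isometries $B\mapsto B(\cdot,\pi^m\cdot)$. Since $0\preceq FF^*\preceq\mathrm{Id}$, this operator has norm at most $2$. With the conditioning, the norm is at most $2+C\eta$. Averaging (7) over $K$ completes the proof. ∎

**Theorem 3.2 (Attainability of the constants three and nine).** *Consider a sequence of problems with $D>0$ and with the eigenvalues of $\Sigma$ in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. Suppose that some shift window has risk $o(R_1)$. Then*

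$$\min_{T\in\mathcal T_1}\mathbb E\mathcal L(T)\le(1+o(1))R_3,\qquad\min_{T\in\mathcal T_\infty}\mathbb E\mathcal L(T)\le(1+o(1))R_9.$$

*Cyclic groups suffice for both bounds.*

*Proof.* By (3)–(5), $\|WA-A\|^2=o(D)$ and $M^2/(NL)=o(R_1)$. Since $R_1\le V=O(M^2/N)$, it follows that $L\to\infty$.

Fix $\eta$, apply Lemma 3.1, and write $\bar P=\mathbb EP_G$. Because each $P_G$ is an orthogonal projection,

$$\mathbb E\|A-P_GA\|^2=\langle A-\bar PA,A\rangle\le\big(\tfrac13+C\sqrt\eta\big)D.$$

Fix a group $G$ that meets this bound. The lemma also gives $\|A-\bar PA\|^2\le(\frac19+C\sqrt\eta)D$.

For $P=P_G$ and for $P=\bar P$, (4) and convexity give $\mathbb E\|PE\|^2=o(R_1)$. The operator $(1-\alpha)\mathrm{Id}+\alpha P$ therefore has risk at most

$$\alpha^2\|A-PA\|^2+\big((1-\alpha)\sqrt V+o(\sqrt{R_1})\big)^2.$$

Choose $\alpha$ as in (2), with $k=3$ or $k=9$ respectively. The risk is then at most $(1+C\sqrt\eta+o(1))R_k$. Finally let $\eta\to0$. ∎

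### 3.2 How often a group can preserve differences

The converse rests on two inequalities valid for every permutation group. The first uses the classical fact that intervals maximize additive energy (Hardy, Littlewood and Pólya, 1952, Chapter X).

**Lemma 3.3 (Subsets of the integers).** *For every finite $\Omega\subset\mathbb Z$ and every group $G$ of permutations of $\Omega$,*

$$\Pr[gi-gj=i-j]\le\tfrac23+\tfrac13x_G.$$

*Proof.* Let $X\subset\mathbb Z$ have $s$ elements. The equation $x_1+x_2=x_3+x_4$ has $2s^2-s$ solutions in $X$ with $\{x_1,x_2\}=\{x_3,x_4\}$. In any other solution, one pair lies strictly between the members of the other. Such a solution is determined by which pair is outer, the order of that pair, and three points $w<u<z$, where $u$ is the first member of the inner pair. Thus

$$\mathcal E(X)\le2s^2-s+4\binom s3=\frac{2s^3+s}{3}.$$

With $r_X(h)=|X\cap(X+h)|$, we have $\mathcal E(X)=\sum_hr_X(h)^2$ and $r_X(0)=s$.

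Now condition on the orbits $X\ni i$ and $Y\ni j$, assuming by symmetry that $|X|\le|Y|$. Given $(i,j)$, the pair $(gi,gj)$ is uniform on $O(i,j)$. The size of this orbit is a common multiple of $|X|$ and $|Y|$.

If $|X|<|Y|$, then $|O(i,j)|\ge2|X|$. At most $|X|$ pairs in $X\times Y$ have a given difference, so the conditional probability is at most $1/2$.

If $|X|=|Y|=s$, the Cauchy–Schwarz inequality bounds the conditional probability of $gi-i=gj-j\ne0$ by

$$s^{-3}\sum_{h\ne0}r_X(h)r_Y(h)\le s^{-3}\Big(\frac{2s^3+s}{3}-s^2\Big)\le\frac23\Big(1-\frac1s\Big).$$

The conditional probability $x$ of $(gi,gj)=(i,j)$ is at most $1/s$. The total is therefore at most $x+\frac23(1-x)$. Averaging over $X,Y$ proves the lemma. ∎

Modulo a prime, this argument fails. A set that omits one residue has energy $(1-o(1))s^3$, and on the full set of residues the translations preserve every difference. A product-set inequality takes its place. The statement and its proof by transforms go back to Kemperman (1956).

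**Lemma 3.4 (Kemperman).** *If finite subsets $X,Y$ of a group both contain the identity, then some subgroup $F\subset XY$ satisfies $|XY|\ge|X|+|Y|-|F|$.*

*Proof.* Consider pairs $(X',Y')$ of sets containing the identity with $X'Y'\subset XY$. Choose one that maximizes $|X'|+|Y'|$ and, subject to that, $|X'|$. For $d\in X'\cap Y'$, both

$$(X'\cup X'd,\ Y'\cap d^{-1}Y')\qquad\text{and}\qquad(X'\cap X'd^{-1},\ Y'\cup dY')$$

are admissible. Their total sizes sum to $2(|X'|+|Y'|)$, so both totals are maximal. Hence $X'd=X'$. The subgroup $F$ generated by $X'\cap Y'$ is thus contained in $X'\subset XY$, and $|XY|\ge|X'\cup Y'|\ge|X|+|Y|-|F|$. ∎

The next proof applies this inequality to level sets, an idea familiar from the study of near-equality in Young's inequality (Fournier, 1977). Here the level sets lie in the product of $G$ with a dihedral group.

**Lemma 3.5 (Proper subsets of a prime cycle).** *Let $p$ be an odd prime and let $\Omega\subset\mathbb Z_p$ have $M<p$ elements. For every group $G$ of permutations of $\Omega$,*

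$$\Pr[gi-gj=\pm(i-j)]\le\tfrac23+\tfrac43\sqrt{x_G}+6M^{-1/3}.$$

*Proof.* Let $H$ be the group of the $2p$ maps $t\mapsto\pm t+v$. For $(g,h)\in G\times H$, put

$$f(g,h)=M^{-1}\,|\{i\in\Omega:gi=hi\}|.$$

For each $g$ we have $\sum_hf(g,h)=2$. The event in the statement means that some $h$ agrees with $g$ at both $i$ and $j$. Its probability is therefore at most $\mathbb E_g\sum_hf^2$.

*Level sets.* Put $\eta=M^{-1/3}$ and $\tau=1-\eta$. For $0\le t\le\tau$, define

$$B_t=\{(g,h):f(g,h)\ge1-t\},\qquad m(t)=|B_t|/|G|,\qquad J=\int_0^\tau(\tau-t)m(t)\,dt.$$

Then $2J=\mathbb E_g\sum_h(f-\eta)_+^2$. Since $f^2\le(f-\eta)_+^2+2\eta f$, the probability in the statement is at most $2J+4\eta$.

For fixed $g$, at most $2/\eta$ elements $h$ have $f\ge\eta$. Distinct elements of $H$ agree in at most one point, so the corresponding agreement sets have total size at most $M+2/\eta^2$. Hence

$$\int_0^\tau m(t)\,dt=\mathbb E_g\sum_h(f-\eta)_+\le1+2\eta.\tag{8}$$

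*Growth of the level sets.* If $g'i=h'i$ and $g(g'i)=h(g'i)$, then $gg'i=hh'i$. It follows that $B_sB_{t-s}\subset B_t$ for $0\le s\le t\le\tau$. Lemma 3.4 gives a subgroup $F\subset B_t$ with $|B_s|+|B_{t-s}|\le|B_t|+|F|$.

Because $M<p$, the prime $p$ does not divide $|G|$. An element of order $p$ in $G\times H$ must therefore be $(1,h)$ with $h$ a nonzero translation. Such an element has $f=0$ and is not in $B_t$. By Cauchy's theorem $p\nmid|F|$, so the image of $F$ in $H$ has order at most two. Its kernel consists of elements $(g,1)$ with $\operatorname{fix}(g)\ge1-t$. Thus

$$m(s)+m(t-s)\le m(t)+2\Pr[\operatorname{fix}(g)\ge1-t].$$

Integrating over $0\le s\le t\le\tau$ and using (8),

$$2J\le\int_0^\tau t\,m(t)\,dt+2\,\mathbb E\operatorname{fix}(g)\le1+2\eta-J+2\sqrt{x_G}.$$

Therefore $2J+4\eta\le\frac23+\frac43\sqrt{x_G}+6\eta$. ∎

### 3.3 Stationary covariances without accidental symmetry

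The next step is to find covariances that correlate with their permuted copies only through preserved differences. There are $M!$ permutations and as few as $O(M)$ free parameters, so a direct union bound is too weak. Sampling a few indices, as in the testing of dense graphs, avoids this difficulty.

**Lemma 3.6 (Uniform concentration over permutations).** *Let $\kappa$ be a symmetric coloring of $\Omega^2$ in which each color occurs at most twice in each row. Let $\xi$ have independent standard Gaussian entries or independent uniform signs. Let $a_{ij}=(\Theta\xi)_{\kappa(i,j)}$, where $\|\Theta\|_{\rm op}\le2$, and put $\Phi(\pi)=M^{-2}\langle U_\pi a,a\rangle$. With probability tending to one,*

$$\max_{i,j}|a_{ij}|\le C\sqrt{\log M},\qquad\max_\pi|\Phi(\pi)-\mathbb E\Phi(\pi)|\le CM^{-1/10}\sqrt{\log M}.$$

*Proof.* The first bound follows from sub-Gaussian tails and a union bound.

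Let $u=\lceil M^{1/5}\rceil$. Call $\mathbf i\in\Omega^u$ *rainbow* if the colors $\kappa(i_k,i_l)$, $k<l$, are distinct. For two tuples define

$$F(\mathbf i,\mathbf j)=\binom u2^{-1}\sum_{k<l}a_{i_ki_l}a_{j_kj_l}.$$

When both tuples are rainbow, the sum is a quadratic form in $\xi$ whose matrix has operator norm at most $4$ and rank at most $u^2$. Apply the Hanson–Wright inequality with $t=3u\log M$, and take a union bound over at most $M^{2u}$ pairs of tuples. With probability tending to one, $|F-\mathbb EF|\le C\sqrt{\log M/u}$ for all rainbow pairs.

For every $\pi$, $\Phi(\pi)$ is the average of $F(\mathbf i,\pi\mathbf i)$ over uniform $\mathbf i$. Two given distinct index pairs receive the same color with probability at most $2/M$. So $\mathbf i$ and $\pi\mathbf i$ are both rainbow except with probability $O(u^4/M)$. The exceptional tuples contribute $O(M^{-1/5}\log M)$ to $\Phi(\pi)-\mathbb E\Phi(\pi)$. ∎

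Two models are built from this lemma.

**Model I: a multichannel series.** Let $b=\lceil\log n\rceil$ and $\Omega=[b]\times[n]$, representing $b$ channels at $n$ times. The pair $((k,s),(l,t))$ has color $(k,l,s-t)$, identified with $(l,k,t-s)$. Colors with $k\ne l$ receive independent standard Gaussian values, and the others receive zero.

The resulting matrix $a$ is a principal submatrix of a block circulant of period $2n-1$. The Fourier transform splits the latter into $2n-1$ Hermitian $b\times b$ blocks with zero diagonal. The real part of the upper triangle of a block has independent Gaussian entries of variance at most $2n$, and so does the imaginary part. With probability tending to one, therefore,

$$\|a\|_{\rm op}\le C\sqrt n\big(\sqrt b+\sqrt{\log n}\big)\le C_0\sqrt M.$$

Set $\Sigma=I+a/(2C_0\sqrt M)$.

**Model II: a two-valued spectrum.** Let $\Omega\subset\Gamma=\mathbb Z_p^r$, where $p$ is any odd integer, $r$ is fixed, and $|\Gamma|=O(M)$. Assign uniform signs $\xi_\chi$ to the characters of $\Gamma$, independently subject to $\xi_\chi=\xi_{\bar\chi}$. Put

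$$\gamma(t)=|\Gamma|^{-1/2}\sum_\chi\xi_\chi\chi(t),\qquad\Sigma_{ij}=\mathbf 1\{i=j\}+\tfrac12|\Gamma|^{-1/2}\gamma(i-j).$$

Then $\Sigma$ is a principal submatrix of a real symmetric $\Gamma$-invariant matrix with eigenvalues in $\{1/2,3/2\}$.

Color $(i,j)$ by $\{\pm(i-j)\}$, and let $a_{ij}=\gamma(i-j)\mathbf 1\{i\ne j\}$. Parseval's identity gives $\|\Theta\|_{\rm op}\le\sqrt2$. For $s,t\neq0$, orthogonality of characters gives

$$\mathbb E\gamma(s)\gamma(t)=\mathbf 1\{s=\pm t\}-|\Gamma|^{-1}.$$

**Common properties.** In both models, $A$ is a multiple of $a$ and $\mathbb E\Phi(\mathrm{id})\to1$. Moreover, $\mathbb E\Phi(\pi)$ is at most the fraction of pairs whose color $\pi$ preserves.

Fix realizations for which the high-probability bounds above hold. *From now on $\Sigma$ is deterministic.* Its eigenvalues lie in $[1/2,3/2]$, its diagonal is constant, and

$$D\asymp M,\qquad V\asymp M^2/N,\qquad\max_{i,j}|A_{ij}|=O\big(\sqrt{\log M/M}\big).$$

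In Model II, more precisely, $D\sim M^2/(4|\Gamma|)$. Finally, $\|P_GA\|^2$ is the average of $\langle U_gA,A\rangle$ over $G$. Lemma 3.6 thus gives, uniformly over all $G\le S_M$,

$$y_G:=\frac{\|P_GA\|^2}{D}\le\Pr[\kappa(gi,gj)=\kappa(i,j)]+o(1).\tag{9}$$

### 3.4 Loss bounds that survive selection

Write $\theta=\sqrt{\log M/M}+\log M/\sqrt N$.

**Lemma 3.7 (Uniform control of the noise).** *In either model, if $\log^2M\ll N\ll M^2/\log M$, then*

$$\max_\pi\Big|\frac{\langle U_\pi E,E\rangle}{V}-\operatorname{fix}(\pi)^2\Big|=O_P(\theta),\qquad\max_\pi|\langle U_\pi A,E\rangle|=o_P(R_1).$$

*Proof.* Let $\mu$ be the common diagonal entry of $\Sigma$. The Gaussian fourth-moment formula gives

$$N\,\mathbb E\langle U_\pi E,E\rangle=\Big(\sum_i\Sigma_{i,\pi i}\Big)^2+\sum_{i,j}\Sigma_{i,\pi j}\Sigma_{j,\pi i}=M^2\big(\mu^2\operatorname{fix}(\pi)^2+O(\theta)\big).$$

Here the entrywise bound on $A$ was used in the first sum, and the second sum is at most $\|\Sigma\|^2=O(M)$ in absolute value. Also $NV=\mu^2M^2+O(M)$.

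Write $E=\Sigma^{1/2}(ZZ^\top/N-I)\Sigma^{1/2}$, where $Z$ is a standard Gaussian $M\times N$ matrix. The derivative of $Z\mapsto E$ has norm at most $\omega=3\|Z\|_{\rm op}/N$. For $q=\lceil M\log M\rceil$,

$$\sqrt q\,\|\omega\|_{L^{2q}}\le C\sqrt q\,(\sqrt N+\sqrt q)/N\le C\theta\sqrt V.$$

The Gaussian moment inequality first shows that $\|E\|$ has $L^{2q}$ norm at most $C\sqrt V$. The gradient of $\langle U_\pi E,E\rangle$ has norm at most $2\omega\|E\|$. A second application, with Hölder's inequality, bounds the centered $L^q$ norm of this variable by $C\theta V$. Taking the maximum over $\pi$ costs a factor $(M!)^{1/q}\le e$. This proves the first claim.

The variable $\langle U_\pi A,E\rangle$ is a centered quadratic form in $Z$. Its matrix has Frobenius norm $O(\sqrt{M/N})$ and operator norm $O(1/N)$. The Hanson–Wright inequality with $t=2q$ and a union bound show that its maximum absolute value is $O_P(M\sqrt{\log M/N})$. This is $o_P(R_1)$, since $R_1\asymp\min(M,M^2/N)$. ∎

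For $T\in\mathcal T_\infty$, define

$$\hat x(T)=\frac{\langle TE,E\rangle}{\|E\|^2},\qquad y(T)=\frac{\langle TA,A\rangle}{D}.$$

Both are linear in $T$ and lie in $[0,1]$, and $y(P_G)=y_G$. Lemma 3.7 gives, uniformly in $G$,

$$\|E\|^2=(1+o_P(1))V,\qquad\hat x_G:=\hat x(P_G)=x_G+O_P(\theta).\tag{10}$$

The error of $T$ is $(TA-A)+TE$. Its cross term $\langle T^*TA-T^*A,E\rangle$ is uniformly $o_P(R_1)$, because $T^*T$ and $T^*$ are convex combinations of the $U_\pi$. The Cauchy–Schwarz inequality then gives

$$\mathcal L(T)\ge(1-y(T))^2D+\hat x(T)^2\|E\|^2-o_P(R_1).\tag{11}$$

For $T=(1-\alpha)\mathrm{Id}+\alpha P_G$, orthogonality gives the sharper formula

$$\mathcal L(T)=\alpha^2(1-y_G)D+\big[\hat x_G+(1-\alpha)^2(1-\hat x_G)\big]\|E\|^2+o_P(R_1).\tag{12}$$

The remainders are uniform in $T$, so these formulas hold for data-dependent groups and weights.

## 4 Examples

Each example compares all group-shrinkage estimators with one explicit augmentation, which does not depend on the entries of $\Sigma$.

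One bias bound serves for all three. Suppose that $\pi$ agrees with a translation except on $m$ variables. Then $U_\pi A-A$ is supported on $m$ rows and $m$ columns. Each has norm at most $2\|A\|_{\rm op}\le2$, so

$$\|U_\pi A-A\|^2\le8m.\tag{13}$$

By convexity, the same bound holds for an average of such permutations.

### 4.1 A stationary multichannel series

**Theorem 4.1 (Sharpness of the constants three and nine).** *Let $\Sigma$ be as in Model I, and let $\log^2M\ll N\ll M^2/\log M$. Some shift window has risk $O(M\sqrt{\log M/N})=o(R_1)$, whereas*

$$\min_{T\in\mathcal T_1}\mathcal L(T)\ge(1-o_P(1))R_3,\qquad\min_{T\in\mathcal T_\infty}\mathcal L(T)\ge(1-o_P(1))R_9.$$

*The best risks in the two classes are therefore $(1+o(1))R_3$ and $(1+o(1))R_9$, whether or not $T$ may depend on the data.*

*Proof.* Let $\pi$ shift time cyclically in every channel, and take $L=\lceil M/\sqrt{bN}\rceil\le n$. For $0\le k<L$, the permutation $\pi^k$ is a time translation except on at most $bL$ variables. By (3)–(5) and (13), the window has risk

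$$O\big(bL+M^2/(NL)\big)=O\big(M\sqrt{\log M/N}\big).$$

For the lower bounds, identify $(k,s)\in\Omega$ with the integer $kn+s$. If $(gi,gj)$ has the color of $(i,j)$, then either $gi-gj=i-j$ or $gi$ lies in the channel of $j$. The latter event has probability $1/b$. Lemma 3.3, (9) and (10) therefore give one positive random variable $\zeta=o_P(1)$ such that

$$1-y(T)\ge\tfrac13(1-\hat x(T))-\zeta\tag{14}$$

for all $T=P_G$. By linearity, this holds on all of $\mathcal T_\infty$.

*One group.* Put $z=1-\hat x_G$. If $z\le\sqrt\zeta$, the noise term in (12) is at least $(1-o_P(1))V$, which suffices. Otherwise (14) gives $1-y_G\ge(1-3\sqrt\zeta)z/3$. Up to a factor $1-o_P(1)$ and an additive $o_P(R_1)$, the loss is then at least

$$(1-z)V+z\Big\{(1-\alpha)^2V+\alpha^2\frac D3\Big\}\ge R_3.$$

*Many groups.* Put $z=1-\hat x(T)$ and use the same two cases in (11). With the same errors, the loss is at least $V$ in the first case, and at least $(1-z)^2V+z^2D/9\ge R_9$ in the second.

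The loss is nonnegative, so these bounds also hold in expectation. Theorem 3.2 supplies the matching upper bounds. ∎

### 4.2 A circulant covariance with one variable missing

**Theorem 4.2 (The cost of one missing variable).** *Let $p\to\infty$ through the primes. Let $\Sigma$ be as in Model II with $\Omega=\mathbb Z_p\setminus\{0\}$, so that $M=p-1$. Suppose $\log^2M\ll N\le M$.*

1. *If all $p$ variables are observed, the Reynolds projection under $\mathbb Z_p$ has risk $O(M/N)$.*
2. *With one variable missing, $\min_{T\in\mathcal T_\infty}\mathcal L(T)\ge cM$ with probability tending to one, for an absolute $c>0$.*
3. *With one variable missing, an average over $p$ explicit permutations has risk at most $8+7M/N$.*

*If also $N\ll M$, then $R_1\sim M/4$, and the best risks in $\mathcal T_1$ and $\mathcal T_\infty$ are asymptotic to $M/12$ and $M/36$. This holds whether or not $T$ may depend on the data.*

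*Proof.* The first claim follows from (4), since $d_{\mathbb Z_p}=(p+1)/2$.

For the third, define a permutation of $\Omega$ for each $h\in\mathbb Z_p$ by

$$\pi_h(i)=\begin{cases}i+h,&i\ne-h,\\ h,&i=-h.\end{cases}$$

Let $W$ be the average of the $U_{\pi_h}$. Its squared bias is at most $8$, by (13). For each unordered pair, the map $h\mapsto\pi_h\{i,j\}$ is injective outside at most two values of $h$. Hence $d(W)\le(3/p)\,M(M+1)/2=3M/2$, and (4) bounds the variance by $7M/N$.

For the second claim, combine Lemma 3.5, (9), (10) and the concavity of the square root. Uniformly on $\mathcal T_\infty$,

$$y(T)\le\tfrac23+\tfrac43\sqrt{\hat x(T)}+o_P(1).\tag{15}$$

Thus either $\hat x(T)\ge1/64$ or $1-y(T)\ge1/6-o_P(1)$. Both $D$ and $V$ are at least a constant times $M$, so (11) proves the claim.

Finally let $N\ll M$. Then $V/D\to\infty$ and $R_k\sim D/k\sim M/(4k)$. Only operators with $\mathcal L(T)\le D$ need be considered. For these, (11) forces $\hat x(T)=o_P(1)$ uniformly. Then (15) and (11) give $\mathcal L(T)\ge(1-o_P(1))D/9$.

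For $T\in\mathcal T_1$, we have $\hat x(T)=1-\alpha+\alpha\hat x_G\ge\max(1-\alpha,\hat x_G)$. So $\alpha=1-o_P(1)$ and $y_G\le\frac23+o_P(1)$, and (12) gives $\mathcal L(T)\ge(1-o_P(1))D/3$.

The permutation $\pi_1$ is an $M$-cycle. By (3)–(5) and (13), its window of length $\lceil M/\sqrt N\rceil$ has risk $O(M/\sqrt N)=o(R_1)$. Theorem 3.2 shows that both lower bounds are attained. ∎

**Remark 4.3 (Held-out likelihood).** For $N=M$, the same gap holds for the negative log-likelihood used by Thornton (2026). The excess of an estimate $\hat\Sigma$ on fresh data is $\frac12\sum(\log\nu+\nu^{-1}-1)$, summed over the eigenvalues $\nu$ of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. It is infinite if $\hat\Sigma$ is singular.

With probability tending to one, $\|T\hat R\|_{\rm op}\le\|\hat R\|_{\rm op}\le C$ for all $T\in\mathcal T_\infty$. Each summand is then at least $c(\nu-1)^2$, so the excess is at least $cM$. On the other hand, clipping the eigenvalues of $W\hat R$ to $[1/2,3/2]$ does not increase its Frobenius loss. The clipped estimator therefore has expected excess $O(1)$.

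### 4.3 A stationary field

**Theorem 4.4 (Vanishing gain for shifts in many directions).** *Fix $0<\varepsilon\le1/2$ and $r\ge1$. Let $\Sigma$ be as in Model II with $\Omega=[n]^r\subset\mathbb Z_{2n-1}^r$, and suppose $M^\varepsilon\le N\le M^{1-\varepsilon}$. As $n\to\infty$, some augmentation has risk $O(M^{-\varepsilon/(2r)})R_1$, whereas*

$$\min_{T\in\mathcal T_\infty}\mathcal L(T)\ge\big(1-8e^{-c\varepsilon r}-o_P(1)\big)R_1,$$

*with $c>0$ absolute.*

*Proof.* Here $R_1\sim D\asymp M$. Let $L=\lceil n^{1-\varepsilon/2}\rceil$, and average over the shifts $i\mapsto i+h\pmod n$ with $h\in\{0,\dots,L-1\}^r$. Each is a translation except on at most $rLM/n$ variables. An unordered pair has any given image under at most two of them, so $d(W)\le2M^2/L^r$. By (3), (4) and (13), the risk is $O(M^{1-\varepsilon/(2r)})$.

*Large subsets have small energy.* Put $s_0=M^{\varepsilon/4}$. Let $\beta$ be the maximum of $\mathcal E(X)/|X|^3$ over $X\subset[n]^r\subset\mathbb Z^r$ with $|X|\ge s_0$. An affine subspace of dimension $k$ contains at most $n^k$ grid points. So by Section 2.3, for $n\ge3$,

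$$n^{\varepsilon r/4}\le(2/\beta)^Cn^{C\log(2/\beta)}\le n^{2C\log(2/\beta)}.$$

Hence $\beta\le2e^{-c\varepsilon r}$.

*Groups.* Two pairs have the same color exactly when their differences agree up to sign in $\mathbb Z^r$. Let $X\ni i$ and $Y\ni j$ be orbits of $G$, with $|X|\le|Y|$.

Suppose $|X|<s_0$. A color occurs at most $2s_0$ times in $X\times Y$, so $g$ preserves the color of $(i,j)$ with probability at most $2s_0/|O(i,j)|$.

Suppose $|X|\ge s_0$. By the Cauchy–Schwarz inequality, the equation $i'-j'=\pm(i-j)$ has at most $2\sqrt{\mathcal E(X)\mathcal E(Y)}$ solutions with $i,i'\in X$ and $j,j'\in Y$. Since $|O(i,j)|\ge|Y|$, the conditional probability of preserving the color is at most

$$\frac{2\beta(|X||Y|)^{3/2}}{|X||Y|^2}\le2\beta.$$

By (9), $y_G\le2s_0x_G+2\beta+o(1)$. By (10) and linearity,

$$y(T)\le2s_0\big(\hat x(T)+O_P(\theta)\big)+2\beta+o(1).$$

Now $\theta=O(M^{-\varepsilon/2}\log M)$. If $\mathcal L(T)\le D$, then (11) gives $\hat x(T)=O_P(M^{-\varepsilon/2})$ uniformly. For such $T$ we obtain $y(T)\le2\beta+o_P(1)$, and (11) yields $\mathcal L(T)\ge(1-4\beta-o_P(1))D$. Operators with $\mathcal L(T)>D$ satisfy this bound as well. ∎

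## 5 Discussion

In the few-shot regime $N\ll M$, under the hypotheses of the respective theorems, the limiting risks relative to Ledoit–Wolf shrinkage are as follows.

| Symmetry | Best group | Best mixture of groups | Augmentation |
|---|---|---|---|
| Exact circulant (Theorem 4.2, all variables observed) | $0$ | $0$ | $0$ |
| One approximate shift, worst case (Theorems 3.2, 4.1, 4.2) | $1/3$ | $1/9$ | $0$ |
| Shifts in $r$ directions (Theorem 4.4) | $\ge1-8e^{-c\varepsilon r}$ | $\ge1-8e^{-c\varepsilon r}$ | $0$ |

**Enlarging the library.** In the second row, cyclic groups are already optimal. Wreath products and other noncyclic groups cannot improve the leading constant. In all the examples, admitting averages over sets of permutations that are not groups removes the obstruction. Such averages are still positive semidefinite and preserve the trace, so they can serve as targets in (1).

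**The identity target.** Adding the Ledoit–Wolf target to the library does not affect the lower bounds. Its squared distance from $P_{S_M}\hat R$ is

$$\frac{(\mathbf 1^\top\hat R\mathbf 1-\operatorname{tr}\hat R)^2}{M(M-1)}=O_P(1),$$

while $R_1\to\infty$ in every example.

**Scope.** The groups act by permuting variables, as in the experiments of Thornton (2026). Some restriction on the action is necessary for an oracle bound, since every covariance is invariant under the sign changes of its own eigenbasis. Theorem 3.2 is an existence statement whose groups and weights may depend on $\Sigma$; no efficient selection procedure is claimed. Nonlinear eigenvalue shrinkage and negative mixture weights are not covered.

**The largest possible gap.** Every augmentation fixes $I$ and so has $d(W)\ge1$. By (4), for well-conditioned covariances, the ratio of the best risk in $\mathcal T_1$ to the best augmentation risk is $O(M^2)$. Theorem 4.2 shows that it can be of order $M$. The maximal order of this ratio is not determined here.

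## 6 Conclusion

Group shrinkage has an approximation error that a complete library and perfect selection cannot remove. For well-conditioned Gaussian data on which a shift window has risk $o(R_1)$, the sharp guarantees are $VD/(3V+D)$ for one permutation group and $VD/(9V+D)$ for convex mixtures of groups. One missing variable is enough to reach this worst case in the few-shot regime. With shifts in many directions, the guaranteed gain over Ledoit–Wolf shrinkage vanishes as the number of directions grows.

## References

Bartz, D., Höhne, J. and Müller, K.-R. (2014). Multi-target shrinkage. arXiv:1412.2041.

Becker, O. and Chapman, M. (2023). Stability of approximate group actions: uniform and probabilistic. *J. Eur. Math. Soc.* 25. arXiv:2005.06652.

Chan, T. F. (1988). An optimal circulant preconditioner for Toeplitz systems. *SIAM J. Sci. Statist. Comput.* 9.

Chen, S., Dobriban, E. and Lee, J. H. (2020). A group-theoretic framework for data augmentation. *J. Mach. Learn. Res.* 21.

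Chojecki, A., Morgen, P. and Kołodziejek, B. (2025). Learning permutation symmetry of a Gaussian vector with gips in R. *J. Stat. Softw.* 112.

Fournier, J. J. F. (1977). Sharpness in Young's inequality for convolution. *Pacific J. Math.* 72.

Gowers, W. T., Green, B., Manners, F. and Tao, T. (2025). On a conjecture of Marton. *Ann. of Math.* 201. arXiv:2311.05762.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd ed. Cambridge University Press.

Kemperman, J. H. B. (1956). On complexes in a semigroup. *Indag. Math.* 18.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. *J. Multivariate Anal.* 88.

Nembé, J. (2026). How far can symmetry help? Phase transitions and symmetry selection in sparse functional data analysis. arXiv:2608.27055.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer.

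Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

Shah, P. and Chandrasekaran, V. (2012). Group symmetry and covariance regularization. *Electron. J. Stat.* 6. arXiv:1111.7061.

Tahmasebi, B., Weber, M. and Jegelka, S. (2026). Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.

Tao, T. and Vu, V. (2006). *Additive Combinatorics*. Cambridge University Press.

Thornton, M. A. (2026). Symmetry-aware convex shrinkage for high-dimensional covariance estimation. arXiv:2605.17111.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
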